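\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath}

\def\eop{\hfill$\fbox{}$\medskip}
\newtheorem{Theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{C^{\mathrm{LP}}}
\newcommand{\ns}{\mbox{\it pmtn-nosplit}}

\title{On the Approximability of Preemptive Scheduling of Unrelated Machines without Job Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ unrelated machines when a job may move
from one machine to another, but its part on each machine must be processed
without interruption. This problem is known to be NP-hard. We show that it is
also hard to approximate. If $m$ is part of the input and P$\ne$NP, no
polynomial-time algorithm has a worst-case ratio below $6/5$ for jobs with
release times, or below $11/10$ for simultaneously released jobs. Both bounds
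hold for restricted assignment, where a job has the same length on all machines
that can process it, and the first needs only three distinct release times.
We also prove that, with release times, the problem is strongly NP-hard on two
machines and has no fully polynomial approximation scheme there unless P$=$NP.
Three positive results complement these bounds: an approximation scheme for
every fixed $m$, a simple 2-approximation for arbitrary $m$, and a
$3/2$-approximation for restricted assignment with simultaneously released jobs.
\end{abstract}

\section{Introduction}

Suppose that $n$ jobs are to be scheduled on $m$ {\em unrelated} machines. Job
$j$ has an integer {\em release time} $r_j\ge0$ and, on machine $i$, a
{\em processing time} $p_{ij}$, which is a positive integer or $\infty$. The job
may be shared among the machines: if it spends time $t_{ij}$ on machine $i$,
then $\sum_i t_{ij}/p_{ij}=1$ must hold. No job runs before its release time or
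on two machines at once, and no machine runs two jobs at once. In addition,
{\em splitting} is forbidden: the {\em part} of job $j$ on machine $i$ must occupy
a single interval of length $t_{ij}$. In other words, a job never returns to a
machine that it has left. A schedule with these properties is {\em feasible},
and we look for one of minimum makespan. The problem is written
$R|r_j,\ns|C_{\max}$, and its optimal value is denoted by $\OPT$.

Vakhania \cite[Theorem 1]{V} proved that this problem is NP-hard in the ordinary
sense, by a reduction from PARTITION with three machines. Lenstra and Vakhania
\cite{LV} then showed that it is NP-hard without release times, whereas on
identical and uniform machines an optimal preemptive schedule without splitting
is easy to obtain. These results concern exact solution. We know of no earlier
result that excludes a polynomial-time approximation scheme, or that settles the
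case of two machines with release times.

Our main result is that it is NP-hard to approximate $R|r_j,\ns|C_{\max}$ within
any constant factor below $6/5$ (Theorem \ref{main} and Corollary \ref{apx}).
For simultaneously released jobs we obtain the bound $11/10$ (Theorem
\ref{sim}). In both results $m$ is part of the input. This is necessary unless
P$=$NP, since every fixed $m$ admits an approximation scheme (Theorem
\ref{ptas}). With release times, the scheme cannot be made fully polynomial
unless P$=$NP, and the problem is strongly NP-hard already for $m=2$ (Theorem
\ref{two}). The number two is best possible, because a single machine is
scheduled optimally in the order of release times. For arbitrary $m$, we observe
that ratio 2 is attainable. We improve it to $3/2$ for restricted assignment
with simultaneously released jobs, a class to which the bound $11/10$ applies.

The difficulty in proving a constant lower bound is that the scheduler chooses
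the lengths of the parts. Once every machine has spare time, an inconvenient
part can be shortened or spread over many machines. Our reductions therefore use
machines on which even an arbitrarily short part does harm if it falls in a
certain time window. Such a window has room for only slightly more than what one
job needs from it. We show that this small surplus can be accumulated along a
chain of machines, which is enough to encode satisfiability.

We close the introduction with some related work. If splitting is allowed, the
problem is polynomially solvable: reversing time turns release times into due
dates, and Lawler and Labetoulle \cite{LL} solve $R|pmtn|L_{\max}$ by linear
programming. If preemption is forbidden altogether and there are no release
times, ratio 2 is attainable and any ratio below $3/2$ is NP-hard to attain, as
shown by Lenstra, Shmoys and Tardos \cite{LST}. If the lengths $t_{ij}$ are
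prescribed, we get a non-preemptive open shop. For open shops, Williamson et al.\
\cite{W} proved the lower bound $5/4$, and Lawler, Lenstra and Rinnooy Kan
\cite{LLR} proved strong NP-hardness on two machines with due dates or release
times. These lower bounds rely on indivisible jobs or on operations of given
lengths, so they do not apply directly to our problem.

\section{Distributions and a linear program}

Job $j$ is {\em eligible} on machine $i$ if $p_{ij}<\infty$, and we set $t_{ij}=0$
otherwise. Every job is assumed to be eligible somewhere. A job that is eligible
on just one machine is {\em dedicated} to it. Note that a dedicated job is never
interrupted in a feasible schedule. In a {\em restricted assignment} instance,
each job $j$ has the same processing time $p_j$, its {\em length}, on all its
eligible machines. Two intervals that share only an endpoint are not regarded as
overlapping.

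Following \cite{V}, we call a choice of the lengths $t_{ij}$ a
{\em distribution}. The distribution and the makespan of any feasible schedule
satisfy the following linear program, which is LP3 of \cite{V}.

\medskip\noindent Minimize $C$ subject to $t_{ij}\ge0$ and
\begin{align}
\sum_{j} t_{ij}&\le C, && i=1,\dots,m, \label{mach}\\
r_j+\sum_{i} t_{ij}&\le C, && j=1,\dots,n, \label{job}\\
\sum_{i} t_{ij}/p_{ij}&=1, && j=1,\dots,n. \label{all}
\end{align}
Hence its optimal value $\LP$ is at most $\OPT$.

Infinite processing times are only a convenience. Suppose that they are replaced
by a number $P$, and take a feasible schedule of makespan $C<P$. Deleting the
parts on formerly ineligible machines removes at most a fraction $C/P$ of each
job. Now stretch time by the factor $1/(1-C/P)$ and shorten parts where a job is
processed in excess. This gives a feasible schedule of makespan at most
$C/(1-C/P)$ for the original instance. Consequently, Corollary \ref{apx} and
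Theorem \ref{two} below also hold for unrelated machines with all processing
times finite and polynomially bounded.

\section{NP-hardness results}

We first transform a Boolean formula so that its clauses can be scheduled on its
true literals. This transformation is used in both constant lower bounds. The
case of two machines is treated separately at the end of the section.

\subsection{Scheduling clauses on literals}

Let $\psi$ be a formula in conjunctive normal form (CNF) and let $w\ge2$ be an
integer. Given a truth assignment, regard each true literal as a machine, and
each clause as a job of length $w-1$ that is eligible on the true literals it
contains. A {\em $w$-plan} for $\psi$ is a truth assignment together with a
feasible schedule of these jobs within $[0,w]$.

A plan is much more restrictive than a satisfying assignment, since a literal
has room for only $w/(w-1)$ clauses. The next lemma overcomes this restriction.
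It combines two familiar devices: copies of a variable linked by implications,
as in Tovey \cite{T}, and the wrap-around rule of McNaughton \cite{M}.

\begin{lem}\label{plan}
Given a CNF formula $\varphi$ and an integer $w\ge2$, one can construct, in time
polynomial in $w$ and the size of $\varphi$, a CNF formula $\psi$ such that:\\
(a) if $\psi$ is satisfiable, then so is $\varphi$;\\
(b) if $\varphi$ is satisfiable, then $\psi$ has a $w$-plan.
\end{lem}
Proof. Let $\varphi$ have $c$ clauses and put $Q=c(w-1)$. For each literal
$\lambda$ over the variables of $\varphi$, introduce new variables
$y_{\lambda,1},\dots,y_{\lambda,Q}$, and let $y_{\lambda,0}$ stand for $\lambda$
itself. Formula $\psi$ consists of the clauses
\[
D_{\lambda,q}=\bar y_{\lambda,q}\vee y_{\lambda,0}\vee\dots\vee y_{\lambda,q-1},
\qquad q=1,\dots,Q,
\]
for every such $\lambda$, and of the clause
\[
D_K=\bigvee_{\lambda\in K}\ \bigvee_{q=0}^{Q}y_{\lambda,q}
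\]
for every clause $K$ of $\varphi$.

(a) Take an assignment satisfying $\psi$ and a clause $K$ of $\varphi$. Some
$y_{\lambda,q}$ with $\lambda\in K$ is true. For this $\lambda$ choose the least
such $q$. If $q\ge1$, then $D_{\lambda,q}$ is violated. Hence $q=0$, so $\lambda$
is true and $K$ is satisfied.

(b) Take an assignment satisfying $\varphi$ and give every $y_{\lambda,q}$ the
value of $\lambda$. Let each clause of $\varphi$ select one of its true literals.

If $\lambda$ is false, process $D_{\lambda,q}$ on the true literal
$\bar y_{\lambda,q}$ during $[0,w-1]$, for $q=1,\dots,Q$.

If $\lambda$ is true, list $D_{\lambda,1},\dots,D_{\lambda,Q}$ in this order,
followed by all $D_K$ such that $K$ selected $\lambda$. Place the listed jobs one
after another on a line, starting at 0. Their total length is at most
$(Q+c)(w-1)=Qw$. For $s=0,\dots,Q-1$, shift the segment $[sw,(s+1)w]$ of the line
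to $[0,w]$ and use it as the schedule of $y_{\lambda,s}$.

Job $D_{\lambda,q}$ ends on the line at $q(w-1)<qw$. So it is placed only on
literals $y_{\lambda,s}$ with $s<q$, and it contains all of these. A listed job
$D_K$ contains every $y_{\lambda,s}$. Each job either lies in one segment, or has
two parts $[w-\alpha,w]$ and $[0,w-1-\alpha]$ on different literals; these parts
do not overlap. Finally, the literals used for different $\lambda$ are different.
Thus the schedule is feasible.\eop

\subsection{Non-simultaneously released jobs}

\begin{Theorem}\label{main}
For every fixed integer $h\ge2$, it is NP-hard to distinguish instances of
$R|r_j,\ns|C_{\max}$ with $\OPT\le5h$ from those with $\OPT\ge6h-1$. This holds
even for restricted assignment with job lengths at most $5h$ and release times in
$\{0,h,3h\}$.
\end{Theorem}
Proof. We reduce from SATISFIABILITY. Given a CNF formula $\varphi$, let $\psi$
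be the formula of Lemma \ref{plan} with $w=h$. The scheduling instance is as
follows.
\begin{itemize}
\item Each variable $x$ of $\psi$ has two {\em literal machines} $M_x$ and
$M_{\bar x}$. Each of them has a dedicated job of length $3h$ released at time 0.
A {\em variable job} $V_x$ of length $2h$, released at time $3h$, is eligible on
these two machines.
\item Each clause $D$ of $\psi$ has {\em auxiliary machines} $A_{D,u}$, for
$u=2h,\dots,5h-1$. Two jobs are dedicated to $A_{D,u}$: a {\em front} job of
length $u$ released at time 0, and a {\em rear} job of length $5h-1-u$ released
at time $h$. The rear job is omitted if $u=5h-1$.
\item Each clause $D$ has a {\em clause job} $J_D$ of length $4h-1$ released at
time $h$. It is eligible on all machines $A_{D,u}$ and on all $M_\lambda$ with
$\lambda\in D$.
\end{itemize}

Suppose that $\varphi$ is satisfiable, and take an $h$-plan for $\psi$. If
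$\lambda$ is true, machine $M_\lambda$ processes clause jobs during $[h,2h]$
according to the plan delayed by $h$, and its dedicated job during $[2h,5h]$. If
$\lambda$ is false, $M_\lambda$ processes its dedicated job during $[0,3h]$ and
the variable job during $[3h,5h]$. Machine $A_{D,u}$ processes its front job
during $[0,u]$, job $J_D$ during $[u,u+1]$, and its rear job during $[u+1,5h]$.
Thus $J_D$ receives $h-1$ time units within $[h,2h]$ and $3h$ units within
$[2h,5h]$, with at most one part on each machine. The schedule is feasible and
has makespan $5h$.

Conversely, consider a feasible schedule with makespan $C<6h-1$. Call a literal
$\lambda$ {\em marked} if $M_\lambda$ spends a positive amount of time on clause
jobs within $[h,2h]$.

We first show that every clause $D$ contains a marked literal. The dedicated jobs
of $A_{D,u}$ have total length $5h-1$, so the first of them starts no later than
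$C-(5h-1)<h$. It must be the front job, as the rear job is not yet released. The
front job ends no earlier than $u\ge2h$, and therefore occupies $A_{D,u}$
throughout $[h,2h]$. Job $J_D$ receives nothing before time $h$ and at most
$C-2h<4h-1$ units after time $2h$. Hence it runs for a positive time within
$[h,2h]$, and this can happen only on machines $M_\lambda$ with $\lambda\in D$.

Next we show that $x$ and $\bar x$ cannot both be marked. Let $\lambda$ be
marked. The dedicated job of $M_\lambda$ starts after time $h$, since otherwise
it would cover $[h,2h]$. It starts before time $3h$, since $C<6h$. Therefore it
covers $[3h,4h]$. If this happened on both $M_x$ and $M_{\bar x}$, job $V_x$ could
not start before time $4h$ and could not end before time $6h$, a contradiction.

So there is an assignment that makes all marked literals true. It satisfies
$\psi$, and $\varphi$ is satisfiable by Lemma \ref{plan}.\eop

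\subsection{Simultaneously released jobs}

Without release times the mirror image of a feasible schedule is feasible, so we
work with two symmetric windows. The variable job is now obstructed in a
different way: a visit of a clause job in either window cuts the free time of a
literal machine into intervals that are too short.

\begin{Theorem}\label{sim}
For every fixed integer $h\ge2$, it is NP-hard to distinguish instances of
$R|\ns|C_{\max}$ with $\OPT\le10h$ from those with $\OPT\ge11h-1$. This holds even
for restricted assignment with job lengths at most $10h$.
\end{Theorem}
Proof. Given $\varphi$, let $\psi$ be the formula of Lemma \ref{plan} with $w=2h$.
All jobs are released at time 0.
\begin{itemize}
\item Each variable $x$ of $\psi$ has machines $M_x$ and $M_{\bar x}$, each with a
dedicated job of length $4h$. A variable job $V_x$ of length $8h$ is eligible on
these two machines.
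\item Each clause $D$ of $\psi$ has machines $A_D$ and $B_D$, with dedicated jobs
of lengths $8h$ and $4h$, respectively. A clause job $J_D$ of length $10h-1$ is
eligible on $A_D$, on $B_D$ and on all $M_\lambda$ with $\lambda\in D$.
\end{itemize}

Suppose that $\varphi$ is satisfiable, and take a $2h$-plan for $\psi$. In the
following schedule, $\lambda$ denotes a literal of variable $x$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Machine & Schedule\\
\hline
$M_\lambda$, $\lambda$ true & $V_x$ in $[0,2h]$, the plan in $[2h,4h]$, dedicated job in $[4h,8h]$\\
$M_\lambda$, $\lambda$ false & dedicated job in $[0,4h]$, $V_x$ in $[4h,10h]$\\
$A_D$ & $J_D$ in $[0,2h]$, dedicated job in $[2h,10h]$\\
$B_D$ & dedicated job in $[0,4h]$, $J_D$ in $[4h,10h]$\\
\hline
\end{tabular}
\end{center}
Job $V_x$ receives $2h+6h$ time units and job $J_D$ receives $2h+(2h-1)+6h$. The
schedule is feasible and has makespan $10h$.

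Conversely, consider a feasible schedule with makespan $C<11h-1$. Put
\[
W=[3h,4h],\qquad W'=[C-4h,\,C-3h].
\]
Call $\lambda$ {\em marked} if $M_\lambda$ spends a positive amount of time on
clause jobs within $W$ or within $W'$.

Let $D$ be a clause. The dedicated job of $A_D$ covers $[C-8h,8h]$, which contains
both windows because $C<11h$. On $B_D$, job $J_D$ has at most one part. If this
part follows the dedicated job, it starts no earlier than $4h$ and misses $W$. If
it precedes the dedicated job, it ends no later than $C-4h$ and misses $W'$. So in
at least one of the windows $J_D$ uses neither $A_D$ nor $B_D$. That window has
length $h$, whereas the total time in $[0,C]$ during which $J_D$ is not running is
$C-(10h-1)<h$. Hence $D$ contains a marked literal.

Let $\lambda$ be a marked literal of variable $x$. Choose a moment $t$ that is
interior both to one of the windows and to a part of a clause job on $M_\lambda$.
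It divides $[0,C]$ into a short side, of length strictly between $3h$ and $4h$,
and a long side, of length less than $C-3h<8h$. Every other part on $M_\lambda$
lies entirely on one side. The dedicated job has length $4h$, so it lies on the
long side and leaves less than $4h$ there. Thus the part of $V_x$ on $M_\lambda$ is
shorter than $4h$, whichever side it lies on. Since $V_x$ has length $8h$, the
literals $x$ and $\bar x$ are not both marked. As before, $\psi$ and hence
$\varphi$ are satisfiable.\eop

\begin{cor}\label{apx}
Unless P$=$NP, there is no polynomial-time $\rho$-approximation algorithm for
$R|r_j,\ns|C_{\max}$ with a constant $\rho<6/5$, and none for $R|\ns|C_{\max}$
with a constant $\rho<11/10$.
\end{cor}
Proof. Choose $h$ so large that $5h\rho<6h-1$, respectively $10h\rho<11h-1$. The
algorithm would then distinguish the two cases of Theorem \ref{main},
respectively Theorem \ref{sim}.\eop

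\subsection{Two machines}

In the next proof, parts too long for the earlier gaps force a sequence of equal
gaps on one machine. This pattern comes from the open shop reduction of
\cite{LLR}. Here the lengths of the parts must be forced as well, and we do so by
giving the jobs different speed ratios on the two machines.

\begin{Theorem}\label{two}
$R2|r_j,\ns|C_{\max}$ is strongly NP-hard. Unless P$=$NP, it has no fully
polynomial approximation scheme.
\end{Theorem}
Proof. We reduce from 3-PARTITION, which is strongly NP-complete \cite{GJ}. We are
given integers $B$ and $z_1,\dots,z_{3k}$ with $B/4<z_l<B/2$ and $\sum_l z_l=kB$,
and ask whether the $z_l$ can be divided into $k$ sets of sum $B$ each. Put
$d_0=0$ and
\[
a_q=(q+2)B,\qquad d_q=d_{q-1}+a_q+2B\quad(q=1,\dots,k),\qquad T=d_k .
\]
It is convenient to reverse time. For $q=1,\dots,k$ and $l=1,\dots,3k$ we create
the jobs below, where a job with ``deadline'' $d$ has release time $T-d$.
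\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Job & Time on machine 1 & Time on machine 2 & Deadline\\
\hline
$E_q$ & $2B$ & $\infty$ & $d_q$\\
$F_q$ & $\infty$ & $a_q-B$ & $d_q-3B$\\
$G_q$ & $2a_q$ & $4B$ & $d_q$\\
$Z_l$ & $\infty$ & $z_l$ & $T$\\
\hline
\end{tabular}
\end{center}
For $\eta\ge0$, the reflection $t\mapsto T+\eta-t$ shows that makespan at most
$T+\eta$ is attainable if and only if the jobs, all made available at time 0, can
be scheduled so that none exceeds its deadline by more than $\eta$. We work with
schedules of the latter kind.

If a partition exists, all deadlines can be met. Machine 1 processes half of
$G_q$ during $[d_{q-1},d_q-2B]$ and $E_q$ during $[d_q-2B,d_q]$. Machine 2
processes $F_q$ during $[d_{q-1},d_q-3B]$, the jobs $Z_l$ of the $q$th set during
$[d_q-3B,d_q-2B]$, and the other half of $G_q$ during $[d_q-2B,d_q]$.

Conversely, let $\theta=1/(3k)$ and $\eta=\theta/(k+2)^2$, and suppose that no
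deadline is exceeded by more than $\eta$. We derive a partition in three steps.

{\em Step 1: each $G_q$ is divided almost in half.} Let $t_q$ be the time of $G_q$
on machine 1. Its time on machine 2 is then $2B+2B(a_q-t_q)/a_q$. Put
$\Delta_q=\sum_{s\le q}(a_s-t_s)$ and $\Delta_0=0$. Machine 1 finishes its work on
$E_1,G_1,\dots,E_q,G_q$ by time $d_q+\eta$, so $\Delta_q\ge-\eta$. The load of
machine 2 is
\[
T+2\sum_{q=1}^k\frac{\Delta_q-\Delta_{q-1}}{q+2}
=T+2\sum_{q=1}^k\gamma_q\Delta_q ,
\]
where $\gamma_q=\frac1{q+2}-\frac1{q+3}$ for $q<k$ and $\gamma_k=\frac1{k+2}$. This
load is at most $T+\eta$, and $\sum_q\gamma_q=1/3$. Hence
\[
\sum_{q=1}^k\gamma_q(\Delta_q+\eta)\le\frac\eta2+\frac\eta3<\eta .
\]
All terms are non-negative and $\gamma_q\ge1/(k+2)^2$. So every $\Delta_q$,
including $\Delta_0$, lies in $[-\eta,\theta-\eta]$, and $|t_q-a_q|\le\theta$. Since
$a_q\ge 2B$, the time of $G_q$ on machine 2 differs from $2B$ by at most $\theta$
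as well. In particular, both parts of $G_q$ are present.

{\em Step 2: the division can be made exact.} Keep the order of the parts on each
machine and the order of the two parts of each $G_q$. These orders form an acyclic
precedence relation, because they come from a schedule. Give the parts of $G_q$
the lengths $a_q$ and $2B$, and start every part as early as the relation allows.
The completion time of a part is now the largest total length of a chain ending
in it, which is an integer. Only $2k$ lengths were changed, each by at most
$\theta$. So no deadline is exceeded by more than $\eta+2k\theta<1$. By
integrality, all deadlines are met.

{\em Step 3: the positions are forced.} In the new schedule, the jobs $E_s$ and
$G_s$ with $s\le q$ fill $[0,d_q]$ on machine 1, for every $q$. Hence $E_q$ and
$G_q$ fill $[d_{q-1},d_q]$ on that machine, in one of two orders. We show by
induction on $q$ that machine 2 processes $F_q$ during $[d_{q-1},d_q-3B]$ and
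$G_q$ during $[d_q-2B,d_q]$.

Assume this for all smaller indices. The parts so placed leave only gaps of length
$B$ before $d_{q-1}$, and each gap is followed by one of these parts. Job $F_q$ and
the part of $G_q$ on machine 2 are both longer than $B$, so neither starts before
$d_{q-1}$. The deadline of $F_q$ then forces its position, and the part of $G_q$ on
machine 2 lies within $[d_q-3B,d_q]$. If $G_q$ followed $E_q$ on machine 1, it
would run there throughout this interval, since $a_q\ge3B$. Therefore $G_q$ comes
first and runs on machine 1 during $[d_{q-1},d_q-2B]$. Its other part must occupy
$[d_q-2B,d_q]$, which completes the induction.

The jobs $Z_l$ are thus processed without interruption in $k$ separate gaps of
length $B$, and this gives a partition.

We have shown that $\OPT\le T$ if a partition exists and $\OPT>T+\eta$ otherwise.
All finite data, and also $T/\eta$, are polynomially bounded in $k$ and $B$. Strong
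NP-hardness follows. A fully polynomial scheme run with accuracy $\eta/T$ would
solve 3-PARTITION in pseudo-polynomial time.\eop

\section{Scheduling distributions without splitting}

We now give upper bounds, which limit how far the results of Section 3 can be
strengthened. They adapt known techniques, as indicated in each case.

\subsection{An arbitrary number of machines}

The first bound is the greedy open shop argument of Racsm\'any (see \cite{BF}),
applied to an optimal distribution.

\begin{Theorem}\label{greedy}
For $R|r_j,\ns|C_{\max}$, a feasible schedule with makespan at most $2\LP$ can be
found in polynomial time.
\end{Theorem}
Proof. Take an optimal solution of (\ref{mach})--(\ref{all}). Whenever some part
has not yet started, its machine is idle, and its job is released and not running,
start such a part and run it to its end. At every moment between $r_j$ and the
completion of the part of job $j$ on machine $i$, either machine $i$ is busy or
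job $j$ is running. This part therefore ends by time
$r_j+\sum_{i'}t_{i'j}+\sum_{j'}t_{ij'}\le2\LP$.\eop

The next proof starts from an acyclic distribution, as do the rounding methods of
\cite{LST,SV}.

\begin{Theorem}\label{ra}
For restricted assignment instances of $R|\ns|C_{\max}$, a feasible schedule with
makespan at most $\frac32\LP$ and at most two parts per job can be found in
polynomial time.
\end{Theorem}
Proof. Scale time so that $\LP=1$. Then $p_j\le1$ for all $j$. Take an optimal
distribution and join machine $i$ to job $j$ if $t_{ij}>0$. If this bipartite graph
has a cycle, alternately add and subtract the same amount along the cycle until an
edge disappears. This preserves all machine loads and job totals, so we may assume
that the graph is a forest. Root each tree at a machine. Every job then has a
parent machine and possibly some child machines. Redistribute each job $j$ as
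follows.
\begin{itemize}
\item[(a)] If $j$ has no child, leave it entirely on its parent.
\item[(b)] If $j$ has one child and its part on the parent is at most $1/2$, put it
entirely on the child.
\item[(c)] If $j$ has one child and its part on the parent exceeds $1/2$, leave
both parts as they are.
\item[(d)] If $j$ has at least two children, put $p_j/2$ on each of two of them and
nothing elsewhere.
\end{itemize}
A machine gains load only from its parent job, and gains at most $1/2$. So all
loads are at most $3/2$.

Only jobs of types (c) and (d) have two parts. Regard each of them as an edge
between its two machines. The resulting graph has no cycle, as a cycle would give
one in the forest. An edge at machine $i$ is either the parent job of $i$ or a
child job of type (c). There is at most one of the latter, because the original
load of $i$ is at most 1. Hence the graph is a union of disjoint paths.

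Direct each path from one end to the other. For every edge, let the part on its
tail machine start at time 0, and let the part on its head machine end at time
$3/2$. The two parts do not overlap, since $p_j\le1$. Each machine gets at most one
part at each end of $[0,3/2]$. As its load is at most $3/2$, its remaining jobs fit
between them.\eop

{\bf Example 1.} The factor $3/2$ is best possible relative to $\LP$. Take $m\ge2$
machines, each with a dedicated job of length $m-1$, and one further job of length
$m$ that is eligible everywhere. Then $\LP=m$. In a feasible schedule of makespan
$C\le2m-2$, every dedicated job covers $[C-m+1,\,m-1]$. The further job can
therefore run for at most $2(C-m+1)$ time units, which forces $C\ge3m/2-1$. Hence
$\OPT/\LP\ge3/2-1/m$.\eop

\subsection{A fixed number of machines}

We use two techniques from shop scheduling. A group of intermediate jobs of small
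total length is chosen as in Sevastianov and Woeginger \cite{SW}. The relative
order of the large parts is enumerated and completed by a linear program, as in
Jansen, Solis-Oba and Sviridenko \cite{JSS}.

\begin{Theorem}\label{ptas}
For every $m$ and $\varepsilon>0$, a feasible schedule for $Rm|r_j,\ns|C_{\max}$
with makespan at most $(1+\varepsilon)\OPT$ can be found in time
$f(m,\varepsilon)N^{O(1)}$, where $N$ is the input size and $f$ depends only on $m$
and $\varepsilon$.
\end{Theorem}
Proof. Put $U=2\LP$, so that $\OPT\le U\le2\OPT$ by Theorem \ref{greedy}, and let
$H=\lceil4/\varepsilon\rceil$. Round the release times up to multiples of $U/H$.
This increases the optimum by at most $U/H$ and leaves at most $H$ distinct positive
release times. From now on $r_j$ denotes the rounded value.

Let $p_j=\min_ip_{ij}$ and number the jobs so that $p_1\ge\dots\ge p_n$. Job $j$ uses
at least $p_j$ units of machine time in any schedule, so $\sum_jp_j\le mU$. Define
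$k_0=0$ and $k_{l+1}=k_l+m(2mk_l+H+1)$. Among the $mH$ disjoint, possibly empty,
groups of jobs $\{j:k_l<j\le k_{l+1}\}$, $0\le l<mH$, one has $\sum p_j\le U/H$. For
this $l$ put $k=k_l$ and $e=2mk+H+1$. Call job $j$ {\em large} if $j\le k$ and
{\em small} otherwise. By the ordering, any $me$ or fewer small jobs have
$\sum p_j\le U/H$.

We divide time into intervals $[\tau_{q-1},\tau_q]$, $q=1,\dots,e$, whose endpoints
will be variables. A {\em frame} specifies an index $b(r)\in\{0,\dots,e\}$ for each
release time $r$. For each large job $j$ and each eligible machine $i$, it also
specifies a possibly empty set $I_{ij}\subseteq\{b(r_j)+1,\dots,e\}$ of consecutive
indices. Sets with the same job or the same machine must be disjoint. The number of
frames is bounded by a function of $m$ and $\varepsilon$.

Call a pair $(i,q)$ {\em free} if $q$ belongs to no set $I_{ij}$. Introduce a variable
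$x_{ijq}\ge0$ for every small job $j$ and free pair $(i,q)$ with $p_{ij}<\infty$ and
$q>b(r_j)$. For each frame, minimize $\tau_e$ subject to
$0=\tau_0\le\tau_1\le\dots\le\tau_e$ and
\begin{align*}
\tau_{b(r)}&\ge r &&\text{for each release time } r,\\
\sum_i\sum_{q\in I_{ij}}(\tau_q-\tau_{q-1})/p_{ij}&=1 &&\text{for each large job } j,\\
\sum_{i,q}x_{ijq}&=1 &&\text{for each small job } j,\\
\sum_jp_{ij}x_{ijq}&\le\tau_q-\tau_{q-1} &&\text{for each free pair }(i,q).
\end{align*}
In an optimal schedule of the rounded instance, the endpoints of the parts of large
jobs, the release times and the makespan give at most $e$ distinct positive moments.
List them in increasing order, repeating the last one if necessary. The schedule then
defines a frame and a feasible solution of its linear program. Hence the best frame
has $\tau_e\le\OPT+U/H$.

Fix this frame and its optimal values $\tau_q$, and find a vertex of the remaining
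polytope in the variables $x_{ijq}$. Apart from non-negativity, there is one
constraint per small job and at most $me$ others. The number of positive variables at
a vertex is at most the number of these constraints, and every small job has at least
one positive variable. So at most $me$ small jobs have more than one. Set these jobs
aside.

Process each large job $j$ on machine $i$ throughout the intervals indexed by
$I_{ij}$; this gives at most one part per machine. For each free pair $(i,q)$, process
the small jobs with $x_{ijq}=1$ one after another on machine $i$ in interval $q$.
Finally, starting at $\tau_e$, when all jobs are released, process the jobs set aside
one after another, each entirely on its fastest machine. The schedule is feasible, and
its makespan is at most $\OPT+2U/H\le(1+\varepsilon)\OPT$.\eop

\section{Concluding remarks}

Assuming P$\ne$NP, our results determine which kind of approximation
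$R|r_j,\ns|C_{\max}$ admits for every number of machines. One machine can be
scheduled optimally in polynomial time. For each fixed $m\ge2$ there is a
polynomial-time approximation scheme but no fully polynomial one (Theorem \ref{two}
extends to larger $m$ by adding machines on which no job is eligible). When $m$ is
part of the input, there is a constant-factor algorithm but no approximation scheme.

We have not determined the best constant in the last case. It lies between $6/5$ and
$2$ with release times, between $11/10$ and $2$ without them, and between $11/10$ and
$3/2$ for restricted assignment without release times. By Example 1, a guarantee below
$3/2$ would need a stronger lower bound on the optimum than $\LP$. It would be
interesting to know whether ratio $3/2$ can be attained for general unrelated machines
or in the presence of release times.

\end{document}
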